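# Isolated Solutions and Sharp Error Bounds from Second-Order Growth in a Class of Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order sufficient conditions for bilevel programs, such as that of Khatana and Panda [1], certify a strict local minimum with quadratic growth. They do not say whether other local solutions accumulate at the certified point, or how far an approximately stationary point can lie from it. We answer both questions for problems with a convex $C^3$ lower level satisfying the Mangasarian–Fromovitz condition and a $C^2$ upper level with metrically subregular constraints. The strong second-order and constant rank assumptions of [1] are replaced by weaker conditions, which allow non-unique and non-Lipschitz lower-level solutions. In this class, quadratic growth at a local solution is equivalent to a linear error bound for the stationarity residual, and it forces the solution to be isolated. If the growth modulus exceeds $c>0$, every nearby point that is weakly stationary up to a gradient error $\varepsilon$ and a constraint error $\delta$, with multipliers below a fixed bound, lies within $\max\{\varepsilon/(2c),C\sqrt\delta\}$ of the solution. The coefficient of $\varepsilon$ and the exponent of $\delta$ are sharp. Isolatedness can fail if the weakened rank condition is deleted.

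**Keywords:** Bilevel programming problems, Second-order optimality conditions, Isolated local solutions, Error bounds, Metric subregularity

**MSC Classification:** 90C31, 90C33, 90C46, 49J53

## 1 Introduction

In a bilevel program, part of the decision vector must solve a second optimization problem that is parameterized by the remaining part. We consider the optimistic problem

$$(BOP):\quad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le 0,\quad x\in\Psi(y),$$

where $\Psi(y)$ is the set of global solutions of the lower-level problem

$$(LP_y):\quad \min_x\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0 .$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, the functions $F,f$ are scalar, and $G,g$ take values in $\mathbb R^p,\mathbb R^q$. We write $z=(x,y)$ and denote the feasible set of BOP by $\Omega$. A local optimal solution $z^*$ is *strict* if $F(z)>F(z^*)$ at all other feasible points near $z^*$. It is *isolated* if some neighborhood of $z^*$ contains no other local optimal solution. A strict solution need not be isolated, even under quadratic growth, and a local method may then stop at spurious solutions arbitrarily close to $z^*$.

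Sufficient optimality conditions for BOP have been developed along several lines. Dempe [2] used the directional derivative of the lower-level solution function, and Falk and Liu [3] studied its second-order behavior. Luo et al. [4] treated mathematical programs with equilibrium constraints (MPEC), Mehlitz and Zemkoho [5] used the lower-level value function, and Benko et al. [6] considered generalized equation constraints.

The closest works are those of Liu et al. [7] and Khatana and Panda [1]. Both impose the Mangasarian–Fromovitz constraint qualification (MFCQ), the strong second-order sufficient condition and the constant rank constraint qualification (CRCQ) on the lower level. Liu et al. obtain no-gap conditions along parabolas when the upper-level constraints are metrically subregular. Khatana and Panda compute the parabolic derivative by quadratic programming and give a sufficient condition for problems without upper-level constraints [1, Theorem 5.2]. The sufficiency theorems of both papers conclude with quadratic growth.

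More is known for single-level problems. Robinson [8] proved isolatedness under MFCQ and a second-order condition at every multiplier, and Anitescu [9] showed that MFCQ and quadratic growth suffice. Guo et al. [10] and Gfrerer and Klatte [11] obtained isolatedness and stability results for MPECs. However, the Karush–Kuhn–Tucker (KKT) reformulation of BOP has no isolated solution over $z^*$ when the lower-level multiplier is not unique.

At a local minimizer of a lower semicontinuous function, a linear error bound for the subdifferential implies quadratic growth (Drusvyatskiy et al. [12]). The converse fails in general. It holds for convex functions (Aragón Artacho and Geoffroy [13]) and, under subdifferential continuity, for prox-regular twice epi-differentiable functions (Chieu et al. [14]) and semialgebraic functions (Drusvyatskiy and Ioffe [15]). Pham [16] and Josz and Ouyang [17] relate growth to the Łojasiewicz exponent in semialgebraic and subanalytic settings. Gebken [18] gives two-tolerance distance estimates for Lipschitz functions under growth and a further structural hypothesis. These results do not cover our setting: the set $\Omega$ need not be prox-regular, the data are only finitely differentiable, and the implicit objective need not be Lipschitz.

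Our main result, Theorem 5.1, strengthens the conclusion of [1, Theorem 5.2] and of the corresponding result in [7], and it does so for a larger class of problems. We retain smoothness, lower-level convexity and MFCQ, and we allow metrically subregular upper-level constraints. The strong second-order condition and CRCQ are weakened to conditions $\mathcal H3'$ and $\mathcal H4'$ below. We prove that quadratic growth then implies

- isolatedness of the solution;
- a linear error bound and a Łojasiewicz inequality, each with its exact constant;
- a sharp distance estimate for possibly infeasible, approximately stationary points with bounded multipliers.

The error bounds also imply quadratic growth at a strict local solution. Under the original lower-level assumptions of [1], the exact constants are determined by the optimal value of the parabolic second-order test.

The proof differentiates along a semialgebraic curve, as in [15]. Passing to Taylor polynomials is classical in the theory of sufficiency of jets (see Kuo [19]). Here truncation can destroy both feasibility and the rank condition, so we select a curve of *approximate* primal–dual solutions of the truncated system. The lower-level multiplier is free to move along this curve.

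Section 2 contains notation, assumptions and known results. Section 3 proves an error bound for the feasible set. Section 4 studies approximate stationary points. Section 5 gives the main theorem, an extension to conic lower levels, and examples.

## 2 Preliminaries

### 2.1 Basic notations and assumptions

A point $z^*=(x^*,y^*)\in\Omega$ is fixed throughout.

- Gradients are row vectors, and normal vectors are transposed when needed. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean.
- For a fixed $\ell>0$, we put $\|z\|_\ell:=\max\{\|x\|/\ell,\|y\|\}$. The dual norm is $\|v\|_*:=\ell\|v_x\|+\|v_y\|$.
- $L(z,\mu):=f(z)+\mu^Tg(z)$ and $\nabla^2_{zx}L:=\nabla_z(\nabla_xL^T)\in\mathbb R^{n\times(n+m)}$.
- $M(z)$ is the set of KKT multipliers of $LP_y$ at $x$, and $J(\mu):=\{i:\mu_i>0\}$.
- $I_g:=\{i:g_i(z^*)=0\}$, $I_G:=\{j:G_j(z^*)=0\}$ and $\operatorname{gph}\Psi:=\{(x,y):x\in\Psi(y)\}$.
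- $N_S(w)$ is the limiting normal cone to $S$ at $w$, and $u_+$ is the componentwise positive part of $u$.
- $\Delta(z):=F(z)-F(z^*)$.
- For $z\in\Omega$, the *stationarity residual* is $R(z):=\min\{\|\nabla F(z)+\zeta\|_*:\zeta\in N_\Omega(z)\}$. It vanishes at local optimal solutions.

The *growth modulus of order $r$* is

$$\gamma_r:=\liminf_{z\to z^*,\ z\in\Omega\setminus\{z^*\}}\frac{\Delta(z)}{\|z-z^*\|_\ell^r}.$$

All lower limits as $z\to z^*$ are taken over $\Omega\setminus\{z^*\}$, and they equal $+\infty$ if $z^*$ is an isolated point of $\Omega$. Quadratic growth means $\gamma_2>0$.

The assumptions of [1] are the following.

**($\mathcal H1$)** $f,g\in C^3$ and $F,G\in C^2$ around $z^*$.

**($\mathcal H2$)** There is $\bar d\in\mathbb R^n$ with $\nabla_xg_i(z^*)\bar d<0$ for all $i\in I_g$.

**($\mathcal H3$)** For each $\mu\in M(z^*)$, we have $\lambda^T\nabla^2_{xx}L(z^*,\mu)\lambda>0$ whenever $\lambda\ne0$ and $\nabla_xg_i(z^*)\lambda=0$ for $i\in J(\mu)$.

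**($\mathcal H4$)** For each $I\subseteq I_g$, the family $(\nabla_xg_i(z))_{i\in I}$ has constant rank near $z^*$.

**($\mathcal H5$)** The functions $f(\cdot,y)$ and $g_i(\cdot,y)$ are convex for all $y$ near $y^*$.

We replace $\mathcal H3$ and $\mathcal H4$ by two weaker conditions.

**($\mathcal H3'$)** For each $\mu\in M(z^*)$, only $\lambda=0$ satisfies

$$\nabla^2_{xx}L(z^*,\mu)\lambda=0,\qquad \nabla_xg_i(z^*)\lambda=0\ \ (i\in J(\mu)),\qquad \lambda^T\nabla^2_{zx}L(z^*,\mu)\in\operatorname{span}\{\nabla g_i(z^*):i\in I_g\}.$$

**($\mathcal H4'$)** There is a neighborhood $U$ of $z^*$ with the following property. If $\eta\neq0$ is supported in $I_g$ and $\eta^T\nabla g(z^*)=0$, then for each $z\in U$ there is $\eta'\ne0$ such that

$$\eta'^T\nabla_xg(z)=0,\qquad \eta_i'\eta_i>0\ \text{ whenever }\eta'_i\ne0 .$$

The premise of $\mathcal H4'$ involves the full gradients in $(x,y)$, whereas its conclusion involves only the gradients in $x$. Its form is modeled on the constant positive linear dependence condition of Qi and Wei [20].

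For the upper-level constraints we assume metric subregularity.

**($\mathcal H6$)** There is $\kappa_G>0$ such that $\operatorname{dist}(z,\Omega)\le\kappa_G\|G(z)_+\|$ for all $z\in\operatorname{gph}\Psi$ near $z^*$.

This holds trivially when there are no upper-level constraints. Under $\mathcal H1$–$\mathcal H5$, it is the constraint qualification imposed on the implicit problem in [7].

**Remark 2.1** Clearly $\mathcal H3$ implies $\mathcal H3'$. Also, $\mathcal H4$ implies $\mathcal H4'$. Indeed, let $I$ be the support of $\eta$. Under $\mathcal H4$, the orthogonal projection onto $\ker\nabla_xg_I(z)^T$ is continuous in $z$ and fixes $\eta_I$ at $z^*$. The projection of $\eta_I$ therefore has the signs of $\eta_I$ for $z$ near $z^*$. There are finitely many sign patterns, so one neighborhood serves for all $\eta$.

Both implications are strict. If $f=f_0(x)+y^Tx$ and $g$ does not depend on $y$, then $\mathcal H3'$ always holds. This includes linear lower levels with a whole face of solutions. If $g=g_0(x)-y$, then $\mathcal H4'$ always holds, because the full gradients are linearly independent.

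Finally, suppose that for each $\mu\in M(z^*)$ the gradients in $(z,\mu)$ of the components of $\nabla_xL$, of $g_i$ for $i\in I_g$, and of $\mu_i$ for $i\notin J(\mu)$ are linearly independent. Then $\mathcal H3'$ and $\mathcal H4'$ both hold. This is MPEC-LICQ, whose genericity is studied by Scholtes and Stöhr [21].

We write the KKT reformulation of BOP as $\Phi(z,\mu)\in D$, where

$$\Phi(z,\mu):=\big(\nabla_xL(z,\mu)^T,\ g(z),\ \mu,\ G(z)\big),\qquad D:=\{0\}\times\{(u,u'):u\le0,\ u'\ge0,\ u^Tu'=0\}\times\mathbb R^p_- . \tag{1}$$

Its residual is $\rho(z,\mu):=\operatorname{dist}(\Phi(z,\mu),D)$.

**Definition 2.1** Let $\varepsilon,\delta\ge0$ and $K>0$. A point $z$, not necessarily feasible, is *$(\varepsilon,\delta)$-stationary with bound $K$* if there are $\mu\in\mathbb R^q$, $w\in D$ and $\nu\in\operatorname{span}N_D(w)$ with $\|\mu\|\le K$, $\|\nu\|\le K$ and

$$\|\nabla F(z)+\nu^T\nabla_z\Phi(z,\mu)\|_*\le\varepsilon,\qquad \|\nu^T\nabla_\mu\Phi(z,\mu)\|\le\delta,\qquad \|\Phi(z,\mu)-w\|\le\delta. \tag{2}$$

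For $\varepsilon=\delta=0$ and $\nu=(\lambda,\eta,\xi,\sigma)$, these conditions say that $\mu\in M(z)$, $G(z)\le0$, $\xi=-\nabla_xg\,\lambda$ and

$$\nabla F+\lambda^T\nabla^2_{zx}L+\eta^T\nabla g+\sigma^T\nabla G=0,\qquad \mu_i\nabla_xg_i\lambda=0,\qquad \eta_ig_i=0,\qquad \sigma_jG_j=0 .$$

This is weak stationarity for the KKT reformulation, with no sign restriction on $\sigma$. It includes C-, M- and S-stationarity.

### 2.2 Prerequisites

A function is $PC^2$ if it is locally a continuous selection of finitely many $C^2$ functions. Let $\chi'(y^*;d)$ denote the directional derivative of $\chi$. The parabolic second-order directional derivative is

$$\chi''(y^*;d,d^1):=\lim_{t\downarrow0}\frac{\chi(y^*+td+t^2d^1)-\chi(y^*)-t\chi'(y^*;d)}{t^2}.$$

**Theorem 2.1**

(i) (Ralph and Dempe [22]; see also [1, Section 3]) *Under $\mathcal H1$–$\mathcal H5$, we have $\Psi(y)=\{x(y)\}$ near $y^*$, and $x(\cdot)$ is $PC^2$.*

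(ii) (Liu et al. [7, Propositions 2.6 and 2.12]) *A $PC^2$ function $\chi$ is locally Lipschitz, its derivatives $\chi'$ and $\chi''$ exist, and $\chi''(y^*;d,\cdot)$ is Lipschitz. If $t_k\downarrow0$ and $t_ke^k\to0$, then*

$$\chi(y^*+t_kd+t_k^2e^k)=\chi(y^*)+t_k\chi'(y^*;d)+t_k^2\chi''(y^*;d,e^k)+o(t_k^2). \tag{3}$$

Along each parabola, some selection function is active for a sequence $t\downarrow0$. Hence $\chi''(y^*;d,\cdot)$ is a continuous selection of finitely many affine functions. It is therefore affine on each member of a finite family of polyhedra covering $\mathbb R^m$ (Scholtes [23, Section 2.2]).

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. Sets defined from semialgebraic sets by first-order formulas are again semialgebraic. In particular, so is $\{(w,\nu):w\in D,\ \nu\in\operatorname{span}N_D(w)\}$ when $D$ is closed and semialgebraic.

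**Lemma 2.1**

(i) (Curve selection [24]) *If $S$ is semialgebraic and $\bar s\in\operatorname{cl}S$, there is a semialgebraic curve $(0,t_0)\to S$ that tends to $\bar s$ as $t\downarrow0$.*

(ii) (Monotonicity and Puiseux expansion [24, 25]) *Near $0$, a semialgebraic function $\varphi:(0,t_0)\to\mathbb R$ is $C^1$ and is constant or strictly monotone. Unless it vanishes there, there are $a\ne0$ and $\alpha\in\mathbb Q$ such that $\varphi(t)=at^\alpha(1+o(1))$ and $t\varphi'(t)/\varphi(t)\to\alpha$.*

(iii) ([15, Lemma 2.10], for an indicator function) *If $D$ is closed and semialgebraic and $w:(0,t_0)\to D$ is a bounded semialgebraic curve, then $\nu^Tw'(t)=0$ for all small $t$ and all $\nu\in N_D(w(t))$.*

By (ii), every semialgebraic curve $\varphi$ satisfies

$$\|\varphi'(t)\|=O(\|\varphi(t)\|/t). \tag{4}$$

If moreover $\varphi(t)=O(t)$, then $\varphi'(t)$ and $\varphi(t)/t$ have the same finite limit.

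We also use Ekeland's principle and the Fermat, chain and sum rules for limiting subgradients, together with the formula $\partial\operatorname{dist}(\cdot,D)(w)=\{\nu\in N_D(w):\|\nu\|\le1\}$ for $w\in D$. See Rockafellar and Wets [26, 1.43, 10.1, 10.6, 10.9 and 8.53].

## 3 Existence of an error bound for the feasible set

The regularity assumptions enter the later arguments through two properties.

**(P1)** There are $K_1>0$ and a neighborhood of $z^*$ in which $z\in\Omega$ if and only if $\Phi(z,\mu)\in D$ for some $\mu$ with $\|\mu\|\le K_1$.

**(P2)** For each $K>0$ there are $\kappa>0$ and a neighborhood of $z^*$ in which $\operatorname{dist}(z,\Omega)\le\kappa\rho(z,\mu)$ whenever $\|\mu\|\le K$.

Property (P1) implies that $\Omega$ is closed near $z^*$. Under $\mathcal H3'$ and $\mathcal H4'$ there need not be a Lipschitz solution function, so (P2) requires a direct proof. We start from the usual variational argument for error bounds and then pivot within the multiplier set.

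**Theorem 3.1** *Suppose $\mathcal H1$, $\mathcal H2$, $\mathcal H3'$, $\mathcal H4'$, $\mathcal H5$ and $\mathcal H6$ hold at $z^*$. Then (P1) and (P2) hold.*

*Proof* Let $\Sigma$ be the set of triples $(z,a,b)$ for which some $\mu$, called a multiplier of the triple, satisfies

$$\nabla_xL(z,\mu)^T=a,\qquad s:=b-g(z)\ge0,\qquad \mu\ge0,\qquad \mu^Ts=0. \tag{5}$$

Scale $\bar d$ and choose a compact neighborhood $W$ of $(z^*,0,0)$ on which the local assumptions apply and

$$b_i-g_i(z)>0\quad(i\notin I_g),\qquad \nabla_xg_i(z)\bar d\le-1\quad(i\in I_g). \tag{6}$$

Multiplying the first equation of (5) by $\bar d$ gives $\sum_i\mu_i\le\nabla_xf(z)\bar d-a^T\bar d$. Thus the multipliers are uniformly bounded on $\Sigma\cap W$, and this set is compact. By (6) and convexity, a point $z$ near $z^*$ belongs to $\operatorname{gph}\Psi$ exactly when $(z,0,0)\in\Sigma$. This proves (P1) and shows that $\operatorname{gph}\Psi$ is closed near $z^*$.

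We claim that, for some $\kappa_1>0$,

$$\operatorname{dist}(z,\operatorname{gph}\Psi)\le\kappa_1\|(a,b)\|\quad\text{for all }(z,a,b)\in\Sigma\text{ near }(z^*,0,0). \tag{7}$$

**Step 1: An auxiliary minimization.** If (7) fails, there are $(z^k,a^k,b^k)\to(z^*,0,0)$ in $\Sigma$ with $\operatorname{dist}(z^k,\operatorname{gph}\Psi)>k\|(a^k,b^k)\|$. Let $(\bar z^k,\bar a^k,\bar b^k)$ minimize $\|(a,b)\|+\|z-z^k\|/k$ over $\Sigma\cap W$. Then

$$\|(\bar a^k,\bar b^k)\|\le\|(a^k,b^k)\|,\qquad \|\bar z^k-z^k\|<\operatorname{dist}(z^k,\operatorname{gph}\Psi)\le\|z^k-z^*\|.$$

The minimizers therefore tend to $(z^*,0,0)$ and are eventually interior to $W$. Moreover, $\bar z^k\notin\operatorname{gph}\Psi$, so $(\bar a^k,\bar b^k)\ne0$. Put

$$(\lambda^k,\eta^k):=\frac{(\bar a^k,\bar b^k)}{\|(\bar a^k,\bar b^k)\|},\qquad s^k:=\bar b^k-g(\bar z^k).$$

Let $\mu$ be *any* multiplier of $(\bar z^k,\bar a^k,\bar b^k)$. The point $(\bar z^k,\mu,s^k)$ locally minimizes

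$$(z,\mu',s)\mapsto\big\|\big(\nabla_xL(z,\mu')^T,\ g(z)+s\big)\big\|+\|z-z^k\|/k$$

subject to $\mu'\ge0$, $s\ge0$ and $\mu'^Ts=0$. Varying $z$, one coordinate of $\mu'$, or one coordinate of $s$ gives, respectively,

$$\|(\lambda^k)^T\nabla^2_{zx}L(\bar z^k,\mu)+(\eta^k)^T\nabla g(\bar z^k)\|\le1/k, \tag{8a}$$

$$\nabla_xg_i(\bar z^k)\lambda^k=0\ \text{ if }\mu_i>0,\qquad \nabla_xg_i(\bar z^k)\lambda^k\ge0\ \text{ if }s_i^k=0, \tag{8b}$$

$$\eta_i^k=0\ \text{ if }s_i^k>0,\qquad \eta_i^k\ge0\ \text{ if }\mu_i=0. \tag{8c}$$

**Step 2: The limit of $\lambda^k$ is zero.** Choose a multiplier $\mu^k$ for each $k$. Along a subsequence, $(\lambda^k,\eta^k,\mu^k)\to(\lambda,\eta,\mu^*)$ with $\mu^*\in M(z^*)$. By (6) and (8c), $\eta$ is supported in $I_g$.

Relations (8b) and (8c) give $\eta_i^k\nabla_xg_i(\bar z^k)\lambda^k\ge0$ for every $i$. Multiplying the $x$-part of the vector in (8a) by $\lambda^k$, we obtain

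$$(\lambda^k)^T\nabla^2_{xx}L(\bar z^k,\mu^k)\lambda^k\le1/k .$$

The matrix $\nabla^2_{xx}L(z^*,\mu^*)$ is positive semidefinite by $\mathcal H5$, so it annihilates $\lambda$. Taking limits in (8a) and (8b) gives

$$\lambda^T\nabla^2_{zx}L(z^*,\mu^*)+\eta^T\nabla g(z^*)=0,\qquad \nabla_xg_i(z^*)\lambda=0\quad(i\in J(\mu^*)).$$

By $\mathcal H3'$, $\lambda=0$. Hence $\|\eta\|=1$ and $\eta^T\nabla g(z^*)=0$.

**Step 3: A change of multiplier.** Fix $k$ so large that $\eta_i^k\eta_i>0$ whenever $\eta_i\ne0$. By (8c), $s^k$ vanishes on the support of $\eta$. Let $\eta'$ be given by $\mathcal H4'$ at $\bar z^k$. Since $\eta'^T\nabla_xg(\bar z^k)\bar d=0$, it follows from (6) that $\eta'$ has a negative entry. Define

$$\tau:=\min\{\mu_i^k/|\eta_i'|:\eta_i'<0\},\qquad \hat\mu:=\mu^k+\tau\eta'.$$

Then $\hat\mu$ is a multiplier of $(\bar z^k,\bar a^k,\bar b^k)$. At an index $i$ attaining the minimum, $\hat\mu_i=0$ and $\eta_i^k<0$. This contradicts (8c) applied to $\hat\mu$, and proves (7).

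**Step 4: Proof of (P2).** Let $z$ be near $z^*$, let $\mu$ be arbitrary, and write $\rho=\rho(z,\mu)$. If $\rho\ge\|z-z^*\|$, then $\operatorname{dist}(z,\Omega)\le\rho$. Otherwise $\rho$ is small. Let $(0,u,u',u'')$ be a point of $D$ nearest to $\Phi(z,\mu)$, and put

$$a:=\nabla_xL(z,u')^T,\qquad b:=g(z)-u .$$

Then $(z,a,b)\in\Sigma$ with multiplier $u'$. Also $\|b\|\le\rho$ and $\|a\|\le(1+\|\nabla_xg(z)\|)\rho$. By (7), there is $z'\in\operatorname{gph}\Psi$ with $\|z'-z\|=O(\rho)$. Since $\|G(z)_+\|\le\rho$ and $G$ is locally Lipschitz, $\mathcal H6$ gives $\operatorname{dist}(z',\Omega)=O(\rho)$. The constants do not depend on $z$ or $\mu$, so (P2) follows. □

## 4 Properties of approximate stationary points

The special form (1) is not needed in this section. We let $r\ge2$ be an integer, $D$ any nonempty closed semialgebraic set, and

$$\Phi(z,\mu)=\Phi_0(z)+\sum_{i=1}^q\mu_i\Phi_i(z),\qquad F,\Phi_0,\dots,\Phi_q\in C^r\text{ around }z^*. \tag{9}$$

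The functions $F$ and $\Phi_i$ need not be semialgebraic or analytic. For BOP, $\mathcal H1$ gives (9) with $r=2$.

The first theorem requires no constraint qualification. For $r=2$, its hypothesis is a form of Penot's essential local minimality [27], except that no growth is required in $\mu$.

**Theorem 4.1** *Assume (9) and let $K>0$. Suppose there are $c_1,C_1>0$ such that*

$$\max\{\Delta(z),\ C_1\rho(z,\mu)\}\ge c_1\|z-z^*\|_\ell^r\quad\text{for all }z\text{ near }z^*\text{ and }\|\mu\|\le K. \tag{10}$$

*Then for each $c\in(0,c_1)$ there are $C>0$ and a neighborhood of $z^*$ in which every $(\varepsilon,\delta)$-stationary point $z$ with bound $K$ satisfies*

$$\Delta(z)\le\max\Big\{c\Big(\frac{\varepsilon}{rc}\Big)^{r/(r-1)},\ C\delta\Big\}, \tag{11a}$$

$$\|z-z^*\|_\ell\le\max\Big\{\Big(\frac{\varepsilon}{rc}\Big)^{1/(r-1)},\ C\delta^{1/r}\Big\}. \tag{11b}$$

*Proof* Conditions (2) give $\rho(z,\mu)\le\delta$. Hence (11b) follows from (10) and (11a) after enlarging $C$.

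Suppose (11a) fails for every $C$ and every neighborhood. Then there are $(\varepsilon_k,\delta_k)$-stationary points $z^k\to z^*$, with associated vectors $(\mu^k,w^k,\nu^k)$, such that $\Delta_k:=\Delta(z^k)$ satisfies

$$\Delta_k>k\delta_k,\qquad \varepsilon_k<rc^{1/r}\Delta_k^{1-1/r}. \tag{12}$$

Put $h^k:=z^k-z^*$ and $t_k:=\|h^k\|_\ell$. Since $\Delta_k>0$, we have $t_k>0$. For $k\ge C_1$, (10) and (12) give

$$\Delta_k\ge c_1t_k^r. \tag{13}$$

**Step 1: Passage to a semialgebraic set.** Let $P(h)$ and $Q_i(h)$ be the Taylor polynomials of degree $r$ of $\Delta(z^*+h)$ and $\Phi_i(z^*+h)$ at $h=0$. Put $Q(h,\mu):=Q_0(h)+\sum_i\mu_iQ_i(h)$.

At $h^k$, the Taylor remainders are $o(t_k^r)$ and their derivatives are $o(t_k^{r-1})$. By (13), these are $o(\Delta_k)$ and $o(\Delta_k^{1-1/r})$, respectively. In particular, $P(h^k)=(1+o(1))\Delta_k$. The columns of $\nabla_\mu\Phi-\nabla_\mu Q$ are themselves Taylor remainders, so they are $o(\Delta_k)$.

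Fix $c<c_2<c_3<c_1$. Let $S$ be the set of tuples $(t,\theta,h,\mu,w,\nu)$ with $t>0$, $\theta>0$ and

$$\|h\|_\ell=t,\qquad \|\mu\|\le K,\qquad \|\nu\|\le K,\qquad w\in D,\qquad \nu\in\operatorname{span}N_D(w), \tag{14a}$$

$$P(h)\ge c_3t^r, \tag{14b}$$

$$\|Q(h,\mu)-w\|\le\theta P(h),\qquad \|\nu^T\nabla_\mu Q(h,\mu)\|\le\theta P(h), \tag{14c}$$

$$\|\nabla P(h)+\nu^T\nabla_hQ(h,\mu)\|_*^r\le r^rc_2P(h)^{r-1}. \tag{14d}$$

The set $S$ is semialgebraic. By (2), (12), (13) and the remainder estimates, there are positive numbers $\theta_k\to0$ such that $(t_k,\theta_k,h^k,\mu^k,w^k,\nu^k)\in S$ for large $k$. This sequence is bounded, so $\operatorname{cl}S$ contains a point with $t=\theta=0$.

By Lemma 2.1(i), a semialgebraic curve in $S$ tends to that point. Its $t$-component is positive and tends to zero, so it is strictly increasing near the endpoint. We use $t$ as the parameter. This gives bounded semialgebraic $C^1$ functions $\theta(t),h(t),\mu(t),w(t),\nu(t)$ that satisfy (14a)–(14d) for small $t>0$, with $\theta(t)\to0$.

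**Step 2: Differentiation along the curve.** Along the curve, define

$$\pi:=P(h),\qquad e:=Q(h,\mu)-w,\qquad v:=\nabla P(h)+\nu^T\nabla_hQ(h,\mu).$$

The chain rule gives

$$vh'=\pi'+\nu^Tw'+\nu^Te'-\nu^T\nabla_\mu Q(h,\mu)\,\mu'.$$

By Lemma 2.1(iii) and linearity, $\nu^Tw'=0$. By (4), $\|e'\|=O(\|e\|/t)$ and $\|\mu'\|=O(1/t)$. In view of (14a) and (14c), the last two terms are $O(\theta\pi/t)$. Therefore

$$vh'=\pi'+o(\pi/t). \tag{15}$$

Since $c_3t^r\le\pi(t)=O(t)$, Lemma 2.1(ii) gives

$$\pi(t)=at^\alpha(1+o(1)),\qquad \pi'(t)=(\alpha+o(1))\,\pi(t)/t,\qquad a>0,\quad 1\le\alpha\le r .$$

The vectors $h'(t)$ and $h(t)/t$ have the same limit, so $\|h'(t)\|_\ell\to1$. Combining (15) with (14d), we obtain

$$(\alpha+o(1))\frac{\pi}{t}\le\|v\|_*\|h'\|_\ell\le(1+o(1))\,rc_2^{1/r}\pi^{1-1/r}.$$

Consequently,

$$\limsup_{t\downarrow0}\ \alpha\Big(\frac{\pi(t)}{t^r}\Big)^{1/r}\le rc_2^{1/r}.$$

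If $\alpha<r$, the left side is $+\infty$. If $\alpha=r$, it is at least $rc_3^{1/r}$ by (14b). Both cases are impossible, which proves (11a). □

The next two lemmas connect Theorem 4.1 with the feasible set. Both use standard consequences of an error bound.

**Lemma 4.1** *Assume (9) and (P2), and let $0<c_1<\gamma_r$. For each $K>0$, condition (10) holds with some $C_1>0$.*

*Proof* Otherwise there are $z^k\to z^*$ and $\|\mu^k\|\le K$ such that, with $t_k:=\|z^k-z^*\|_\ell>0$,

$$\Delta(z^k)<c_1t_k^r,\qquad k\rho(z^k,\mu^k)<c_1t_k^r .$$

By (P2), there are $\tilde z^k\in\Omega$ with $\|\tilde z^k-z^k\|=o(t_k^r)$. Then $\Delta(\tilde z^k)\le(c_1+o(1))t_k^r$ and $\|\tilde z^k-z^*\|_\ell=(1+o(1))t_k$. This gives $\gamma_r\le c_1$, a contradiction. □

**Lemma 4.2** *Assume (9), (P1) and (P2). There is $K_0>0$ such that every $z\in\Omega$ near $z^*$ with $R(z)\le1$ is $(R(z),0)$-stationary with bound $K_0$.*

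*Proof* Work in a small open neighborhood of $z^*$ on which (P1) holds and (P2) holds with $K=K_1+1$ and constant $\kappa$. We show that for each $z\in\Omega$ in this neighborhood and each $\zeta\in N_\Omega(z)$, there are $\mu$ and $\nu$ with

$$\begin{gathered}\|\mu\|\le K_1,\qquad \Phi(z,\mu)\in D,\qquad \nu\in N_D(\Phi(z,\mu)),\qquad \|\nu\|\le\kappa\|\zeta\|,\\ \nu^T\nabla_z\Phi(z,\mu)=\zeta,\qquad \nu^T\nabla_\mu\Phi(z,\mu)=0.\end{gathered} \tag{16}$$

First let $\zeta$ be a regular normal, and choose $\mu$ by (P1). For $\tau>0$, the function $\psi(z'):=-\zeta(z'-z)+\tau\|z'-z\|$ is nonnegative on $\Omega$ near $z$. It is Lipschitz with constant $\|\zeta\|+\tau$. Projecting $z'$ onto $\Omega$ and using (P2), we see that $(z,\mu)$ is an unconstrained local minimizer of

$$(z',\mu')\mapsto\psi(z')+\kappa(\|\zeta\|+\tau)\operatorname{dist}(\Phi(z',\mu'),D).$$

The Fermat, sum and chain rules give $\nu\in N_D(\Phi(z,\mu))$ with

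$$\|\nu\|\le\kappa(\|\zeta\|+\tau),\qquad \|\nu^T\nabla_z\Phi(z,\mu)-\zeta\|\le\tau,\qquad \nu^T\nabla_\mu\Phi(z,\mu)=0 .$$

Letting $\tau\downarrow0$ yields (16). A limiting normal is a limit of regular normals at nearby points. The bounds in (16) and the closedness of the graph of $N_D$ therefore extend (16) to all $\zeta\in N_\Omega(z)$.

Now take $\zeta$ attaining $R(z)$. If $R(z)\le1$, then $\|\zeta\|$ is bounded independently of $z$, and (16) proves the lemma. □

**Theorem 4.2** *Assume (9), (P1) and (P2). If $z^*$ is a local minimizer of $F$ on $\Omega$, then*

$$\liminf_{z\to z^*}\frac{R(z)}{\|z-z^*\|_\ell^{r-1}}=r\gamma_r. \tag{17}$$

*If it is a strict local minimizer, then also*

$$\liminf_{z\to z^*}\frac{R(z)}{\Delta(z)^{1-1/r}}=r\gamma_r^{1/r}. \tag{18}$$

*Proof* **Lower estimates.** These are trivial if $\gamma_r=0$. Otherwise, take $0<c<c_1<\gamma_r$. By Lemma 4.1, Theorem 4.1 applies with $K=K_0$. By Lemma 4.2, every feasible $z$ near $z^*$ with $R(z)\le1$ satisfies

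$$R(z)\ge rc\|z-z^*\|_\ell^{r-1},\qquad R(z)\ge rc^{1/r}\Delta(z)^{1-1/r}.$$

Near $z^*$, these inequalities also hold when $R(z)>1$. Now let $c\uparrow\gamma_r$.

**Upper estimates.** We use the Ekeland argument familiar from [12, 15]. If $z^*$ is not strict, other local minimizers with the same value accumulate at $z^*$, and both sides of (17) are zero. We may therefore assume that $z^*$ is strict and that $\beta:=\gamma_r^{1/r}$ is finite.

Fix $\tau>0$. Choose a closed ball $B$ around $z^*$ such that $\Omega\cap B$ is closed, $\Delta>0$ on $(\Omega\cap B)\setminus\{z^*\}$, and

$$\psi(z):=\Delta(z)^{1/r}-(\beta-\tau)\|z-z^*\|_\ell\ge0\quad\text{on }\Omega\cap B .$$

There are feasible $z^k\to z^*$ with $t_k:=\|z^k-z^*\|_\ell>0$ and $\psi(z^k)\le2\tau t_k$. Ekeland's principle gives $\bar z^k\in\Omega\cap B$ such that $\|\bar z^k-z^k\|_\ell\le t_k/2$, $\psi(\bar z^k)\le2\tau t_k$, and $\bar z^k$ minimizes $\psi+4\tau\|\cdot-\bar z^k\|_\ell$ on $\Omega\cap B$. With $\bar t_k:=\|\bar z^k-z^*\|_\ell\ge t_k/2$, we get

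$$0<\Delta(\bar z^k)^{1/r}\le(\beta+3\tau)\bar t_k .$$

For large $k$, the point $\bar z^k$ is interior to $B$, and $\Delta^{1/r}$ is $C^1$ near it. The remaining terms of the minimized function are together Lipschitz in $\|\cdot\|_\ell$ with constant at most $\beta+5\tau$. The Fermat and sum rules give

$$R(\bar z^k)\le r(\beta+5\tau)\Delta(\bar z^k)^{1-1/r}\le r(\beta+5\tau)^r\,\bar t_k^{\,r-1}.$$

Letting $k\to\infty$ and then $\tau\downarrow0$ proves both upper estimates. □

## 5 Second-order optimality conditions for BOP

We first express $\gamma_2$ through parabolic derivatives when $\mathcal H1$–$\mathcal H6$ hold. In this case, choose $\ell$ at least as large as a local Lipschitz constant of $x(\cdot)$. Then $\|z-z^*\|_\ell=\|y-y^*\|$ on $\operatorname{gph}\Psi$ near $z^*$, so growth is measured as in [1].

Put $\tilde F(y):=F(x(y),y)$ and $\tilde G(y):=G(x(y),y)$. These are $PC^2$ functions. Define

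$$T:=\{d:\tilde G_j'(y^*;d)\le0,\ j\in I_G\},\qquad I_G(d):=\{j\in I_G:\tilde G'_j(y^*;d)=0\}.$$

The first-order condition is

$$\tilde F'(y^*;d)\ge0\quad\text{for all }d\in T. \tag{19}$$

With $\inf\emptyset=+\infty$, the value of the parabolic test is

$$v^*:=\inf\left\{\tilde F''(y^*;d,d^1)\ :\ \begin{array}{l}d\in T,\quad \|d\|=1,\quad \tilde F'(y^*;d)=0,\\ \tilde G_j''(y^*;d,d^1)\le0\ \text{ for }j\in I_G(d)\end{array}\right\}.$$

The next proposition is the no-gap result of Liu et al. [7] with the constant made explicit.

**Proposition 5.1** *Suppose $\mathcal H1$–$\mathcal H6$ hold and $\ell$ is chosen as above. If (19) holds, then $\gamma_2=v^*$. Otherwise $\gamma_2=-\infty$.*

*Proof* Suppose $d\in T$ and $\tilde F'(y^*;d)<0$. Then $\tilde G(y^*+td)_+=o(t)$. By $\mathcal H6$, there are feasible points within $o(t)$ of $(x(y^*+td),y^*+td)$, and these show that $\gamma_2=-\infty$.

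Now assume (19). Let $(d,d^1)$ be admissible for $v^*$ and put $y(t):=y^*+td+t^2d^1$. Then $\tilde G(y(t))_+=o(t^2)$. By $\mathcal H6$, there are feasible points within $o(t^2)$ of $(x(y(t)),y(t))$. Hence $\gamma_2\le\tilde F''(y^*;d,d^1)$, and so $\gamma_2\le v^*$.

For the reverse inequality, assume $\gamma_2<+\infty$. Take feasible $z^k\to z^*$ with $t_k:=\|y^k-y^*\|\downarrow0$, $\Delta(z^k)/t_k^2\to\gamma_2$ and $(y^k-y^*)/t_k\to d$. Lipschitz continuity gives $d\in T$ and $\tilde F'(y^*;d)\le0$. By (19), $\tilde F'(y^*;d)=0$. Put $e^k:=(y^k-y^*-t_kd)/t_k^2$. By (3),

$$\tilde F''(y^*;d,e^k)=\Delta(z^k)/t_k^2+o(1),\qquad \tilde G_j''(y^*;d,e^k)\le o(1)\quad(j\in I_G(d)).$$

Along a subsequence, all $e^k$ lie in one polyhedron $\Pi$ on which the functions $\tilde G_j''(y^*;d,\cdot)$ are affine. The right-hand sides for which a linear system is consistent form a closed set. Hence the system

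$$e\in\Pi,\qquad \tilde G_j''(y^*;d,e)\le0\quad(j\in I_G(d))$$

is consistent. By Hoffman's bound [28], it has solutions $\hat e^k$ with $\|\hat e^k-e^k\|\to0$. Since $\tilde F''(y^*;d,\cdot)$ is Lipschitz,

$$v^*\le\tilde F''(y^*;d,\hat e^k)=\Delta(z^k)/t_k^2+o(1).$$

Thus $v^*\le\gamma_2$. □

We now state the main result. Except in part 4, $\ell>0$ is arbitrary.

**Theorem 5.1 (Second-order growth, isolatedness and error bounds)** *Suppose $\mathcal H1$, $\mathcal H2$, $\mathcal H3'$, $\mathcal H4'$, $\mathcal H5$ and $\mathcal H6$ hold at a feasible point $z^*$ of BOP. The following statements are equivalent.*

*(a) Quadratic growth holds at $z^*$, that is, $\gamma_2>0$.*

*(b) $z^*$ is a local optimal solution, and there is $\kappa>0$ such that $\|z-z^*\|_\ell\le\kappa R(z)$ for all $z\in\Omega$ near $z^*$.*

*(c) $z^*$ is a strict local optimal solution, and there is $\kappa>0$ such that $F(z)-F(z^*)\le\kappa R(z)^2$ for all $z\in\Omega$ near $z^*$.*

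*(d) $z^*$ is a local optimal solution, and for each $K>0$ there are $C>0$ and a neighborhood of $z^*$ in which every $(\varepsilon,\delta)$-stationary point $z$ with bound $K$ satisfies $\|z-z^*\|_\ell\le C(\varepsilon+\sqrt\delta)$.*

*Moreover:*

1. *Under (a), $z^*$ is the only feasible point with $R(z)=0$ in some neighborhood of $z^*$. In particular, it is an isolated local optimal solution.*

2. *Under (a), for each $K>0$ and $c\in(0,\gamma_2)$ there are $C>0$ and a neighborhood of $z^*$ in which every $(\varepsilon,\delta)$-stationary point $z$ with bound $K$ satisfies*
$$\|z-z^*\|_\ell\le\max\Big\{\frac{\varepsilon}{2c},\ C\sqrt\delta\Big\},\qquad F(z)-F(z^*)\le\max\Big\{\frac{\varepsilon^2}{4c},\ C\delta\Big\}. \tag{20}$$

3. *Under (a), the exact constants are*
$$\liminf_{z\to z^*}\frac{R(z)}{\|z-z^*\|_\ell}=2\gamma_2,\qquad \liminf_{z\to z^*}\frac{R(z)^2}{F(z)-F(z^*)}=4\gamma_2. \tag{21}$$

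4. *If $\mathcal H3$ and $\mathcal H4$ hold and $\ell$ is chosen as in Proposition 5.1, then (a)–(d) hold if and only if (19) holds and $v^*>0$. In that case $\gamma_2=v^*$.*

*Proof* By Theorem 3.1, (P1) and (P2) hold. The set $D$ in (1) is closed and semialgebraic, and (9) holds with $r=2$.

Assume (a). Then $z^*$ is a strict local optimal solution. Lemma 4.1 and Theorem 4.1 give (20), and hence (d). Theorem 4.2 gives (21), and hence (b) and (c). Part 1 follows from (b), since $R$ vanishes at every local optimal solution.

Assume (d). Lemma 4.2 gives the inequality in (b) at points with $R(z)\le1$. At the other points near $z^*$ the inequality is immediate. Thus (d) implies (b). Statement (b) implies (a) by (17), and (c) implies (a) by (18). Part 4 follows from Proposition 5.1. □

**Remark 5.1** Theorem 5.2 of [1] concludes (a) under $\mathcal H1$–$\mathcal H5$, an outer second-order regularity hypothesis and a parabolic test, for problems without upper-level constraints. By Remark 2.1, Theorem 5.1 applies to all such problems. It shows that this conclusion carries with it (b)–(d), isolatedness, and the estimates (20) and (21). By (21) and Lemma 4.2, neither estimate in (20) can hold with $c>\gamma_2$ when $K\ge K_0$.

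**Remark 5.2** Suppose the assumptions of Theorem 5.1 hold with $f,g\in C^{r+1}$ and $F,G\in C^r$. Then Theorems 4.1 and 4.2 apply with this value of $r$. Hence growth of order $r$ also implies isolatedness, even when quadratic growth fails.

Section 4 does not require $D$ to be polyhedral. This gives the following extension, which includes second-order cone and semidefinite lower levels.

**Corollary 5.1** *Consider BOP without upper-level constraints, and replace $g(z)\le0$ by $g(z)\in\mathcal C$, where $\mathcal C$ is a closed convex semialgebraic cone with polar $\mathcal C^\circ$. Suppose that*

*(i) $\mathcal H1$ holds, and $f(\cdot,y)$ and $\mu^Tg(\cdot,y)$ are convex for all $\mu\in\mathcal C^\circ$ and all $y$ near $y^*$;*

*(ii) Robinson's constraint qualification holds for $LP_{y^*}$ at $x^*$;*

*(iii) $\nabla^2_{xx}f(z^*)$ is positive definite, and the full Jacobian $\nabla g(z^*)$ is surjective.*

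*Then the equivalence of (a)–(d) and parts 1–3 of Theorem 5.1 hold with $\Phi=(\nabla_xL^T,g,\mu)$ and $D=\{0\}\times\operatorname{gph}N_{\mathcal C}$.*

*Proof* It suffices to verify (P1) and (P2). Near $z^*$, the KKT conditions are sufficient by (i). By (ii), they are necessary and the multipliers are uniformly bounded (Bonnans and Shapiro [29, Theorem 3.9 and Proposition 4.43]). This gives (P1).

Let $\Phi(z^*,\mu^*)\in D$. Suppose $\nu=(\lambda,\eta,\xi)\in N_D(\Phi(z^*,\mu^*))$ satisfies $\nu^T\nabla\Phi(z^*,\mu^*)=0$, that is,

$$\lambda^T\nabla^2_{zx}L+\eta^T\nabla g=0,\qquad \xi=-\nabla_xg\,\lambda .$$

A limiting normal $(\eta,\xi)$ to the graph of a maximal monotone map satisfies $\eta^T\xi\le0$ (Poliquin and Rockafellar [30, Theorem 2.1]). Hence $\lambda^T\nabla^2_{xx}L\lambda=\eta^T\xi\le0$. By (i) and (iii), $\lambda=0$, and then $\xi=0$ and $\eta=0$. The system $\Phi\in D$ is therefore metrically regular at $(z^*,\mu^*)$ [26, Example 9.44]. In particular, $\operatorname{dist}(z,\Omega)=O(\rho(z,\mu))$ near that point.

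If (P2) failed, there would be $z^k\to z^*$ and bounded $\mu^k$ with $\operatorname{dist}(z^k,\Omega)>k\rho(z^k,\mu^k)$. Any cluster point $\mu^*$ of $\mu^k$ would satisfy $\Phi(z^*,\mu^*)\in D$, contradicting the preceding estimate. □

The first two examples use the lower-level problem

$$\min_{x\in\mathbb R^2}\ -x_1+\tfrac12(x_2-\beta(y))^2\quad\text{s.t.}\quad x_1\le0,\quad x_1+x_2^2-\omega(y)\le0, \tag{22}$$

where $\beta$ and $\omega$ are smooth and vanish at $y^*=0$. Its solution is $x_1=\min\{0,\omega-x_2^2\}$ with

$$x_2=\begin{cases}\beta/3,&\omega\le\beta^2/9,\\ \operatorname{sign}(\beta)\sqrt\omega,&\beta^2/9\le\omega\le\beta^2,\\ \beta,&\omega\ge\beta^2.\end{cases}$$

At $z^*=0$, we have $M(z^*)=\{\mu\ge0:\mu_1+\mu_2=1\}$ and $\nabla^2_{xx}L=\operatorname{diag}(0,1+2\mu_2)$. Thus $\mathcal H2$, $\mathcal H3$ and $\mathcal H5$ hold. The gradients of the constraints in $x$ are $(1,0)$ and $(1,2x_2)$, so $\mathcal H4$ fails.

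The first example is covered by Theorem 5.1 but not by the assumptions of [1, 7].

**Example 5.1** In (22), take $y\in\mathbb R^2$, $\beta=y_1$ and $\omega=y_2$. Let

$$F=y_2-2x_1+x_2-y_1/3,\qquad G=-y_1 .$$

The full gradients of the lower-level constraints are linearly independent, so $\mathcal H4'$ holds. Replacing a small negative $y_1$ by $0$ moves $(x(y),y)$ by at most $3|y_1|$, so $\mathcal H6$ holds. On $\Omega$,

$$F=|y_2-x_2^2|+x_2^2+(x_2-y_1/3)\ge\max\{|y_2|,\ y_1^2/9\},$$

with equality when $y_2=y_1^2/9$. Since $\|x(y)\|\le2\|y\|$ near $0$, the choice $\ell=2$ gives $\gamma_2=1/9$. The lower limits in (21) are $2/9$ and $4/9$.

For $y_1>0$ and $y_1^2/9<y_2<y_1^2$, the implicit objective equals $y_2+\sqrt{y_2}-y_1/3$. It is therefore not Lipschitz near $0$. Adding to $F$ any $C^2$ function of order $o(\|z\|^2)$, analytic or not, leaves $\gamma_2$ and the conclusions of Theorem 5.1 unchanged. □

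The next example shows that $\mathcal H4'$ cannot be deleted, even for $C^\infty$ data satisfying $\mathcal H3$.

**Example 5.2** In (22), take $y\in\mathbb R$, $\beta(y)=e^{-2/y^2}$ and $\omega(y)=e^{-1/y^2}\sin(1/y)$, both extended by $0$ at $y=0$. Let $F=y^2+x_2$, with no upper-level constraints. Since $x(y)=o(y^2)$, we have $\gamma_2=1$.

Put $y_k:=1/(2k\pi)$ and $s_k:=\beta(y_k)$. Then $\omega(y_k)=0$, so $x_2(y_k)=s_k/3$. Since $s_k/y_k^3\to0$,

$$\beta(y_k-s_k)=(1+o(1))s_k,\qquad \omega(y_k-s_k)=(1+o(1))s_k^{3/2}/y_k^2 .$$

For large $k$, we thus have $\omega>\beta^2$ at $y_k-s_k$. It follows that

$$\tilde F(y_k-s_k)-\tilde F(y_k)=\big(\tfrac23+o(1)\big)s_k>0 .$$

Also $\tilde F(y_k+s_k)>\tilde F(y_k)$, because $x_2\ge\beta/3$ and $\beta$ increases on $(0,\infty)$. The continuous function $\tilde F$ therefore has a local minimizer in $(y_k-s_k,y_k+s_k)$. Hence $z^*$ has quadratic growth but is not isolated. □

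The last example shows that the powers of $\delta$ in (20) are optimal and that the bound $K$ is needed, even under $\mathcal H1$–$\mathcal H5$.

**Example 5.3** Let $x,y\in\mathbb R$ and $z^*=0$, with no upper-level constraints. The lower-level problem is to minimize $\frac12x^2$ subject to $\omega(y)-x\le0$. Then $\Phi=(x-\mu,\ \omega(y)-x,\ \mu)$ and $\operatorname{span}N_D(0)=\mathbb R^3$. In both cases below, $\mathcal H1$–$\mathcal H5$ hold and $\gamma_2=1$.

(a) Take $\omega(y)=-y^2$ and $F=x+y^2$. With $\mu=0$, $w=0$ and $\nu=(0,1,0)$, the feasible point $z=(0,y)$ is $(0,\delta)$-stationary with bound $1$, where $\delta=y^2$. Here $\|z-z^*\|_\ell=\sqrt\delta$ and $F(z)-F(z^*)=\delta$.

(b) Take $\omega$ and $y_k$ as in Example 5.2, and let $F=y^2$. The points $(0,y_k)\to z^*$ satisfy (2) with $\varepsilon=\delta=0$, $\mu=0$, $w=0$ and the unbounded multipliers

$$\nu^k=-\frac{2y_k}{\omega'(y_k)}(1,1,1).$$

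Thus weakly stationary points can accumulate at $z^*$ if no multiplier bound is imposed. □

## 6 Conclusion

Under $\mathcal H1$, $\mathcal H2$, $\mathcal H3'$, $\mathcal H4'$, $\mathcal H5$ and $\mathcal H6$, quadratic growth makes a solution of BOP isolated and yields error bounds with exact constants. The estimates extend to infeasible, approximately stationary points with bounded multipliers. They require neither a unique lower-level multiplier nor a single-valued or Lipschitz solution mapping.

The formula $\gamma_2=v^*$ is proved only under the stronger assumptions $\mathcal H3$ and $\mathcal H4$. In the wider class, quadratic growth must be verified by other means. The proof also gives no explicit value for the constant $C$ or for the size of the neighborhood in (20). Computable bounds for these quantities would turn (20) into a stopping criterion for numerical methods.

## References

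[1] Khatana, B., Panda, G.: Second-order optimality conditions for bilevel optimization problems using parabolic directional derivatives. Preprint

[2] Dempe, S.: A necessary and a sufficient optimality condition for bilevel programming problems. Optimization **25**, 341–354 (1992)

[3] Falk, J.E., Liu, J.: On bilevel programming, Part I: general nonlinear cases. Mathematical Programming **70**, 47–72 (1995)

[4] Luo, Z.-Q., Pang, J.-S., Ralph, D.: Mathematical Programs with Equilibrium Constraints. Cambridge University Press, Cambridge (1996)

[5] Mehlitz, P., Zemkoho, A.B.: Sufficient optimality conditions in bilevel programming. Mathematics of Operations Research **46**, 1573–1598 (2021)

[6] Benko, M., Gfrerer, H., Ye, J.J., Zhang, J., Zhou, J.: Second-order optimality conditions for optimization problems with generalized equation constraints. arXiv:2604.25044 (2026)

[7] Liu, X., Xu, M., Zhang, L.: Second-order optimality conditions for nonsmooth constrained optimization with applications to bilevel programming. Applied Mathematics & Optimization **94**, 45 (2026). Result numbers refer to arXiv:2511.02439

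[8] Robinson, S.M.: Generalized equations and their solutions, Part II: applications to nonlinear programming. Mathematical Programming Study **19**, 200–221 (1982)

[9] Anitescu, M.: Degenerate nonlinear programming with a quadratic growth condition. SIAM Journal on Optimization **10**, 1116–1135 (2000)

[10] Guo, L., Lin, G.-H., Ye, J.J.: Second-order optimality conditions for mathematical programs with equilibrium constraints. Journal of Optimization Theory and Applications **158**, 33–64 (2013)

[11] Gfrerer, H., Klatte, D.: Lipschitz and Hölder stability of optimization problems and generalized equations. Mathematical Programming **158**, 35–75 (2016)

[12] Drusvyatskiy, D., Mordukhovich, B.S., Nghia, T.T.A.: Second-order growth, tilt stability, and metric regularity of the subdifferential. Journal of Convex Analysis **21**, 1165–1192 (2014)

[13] Aragón Artacho, F.J., Geoffroy, M.H.: Characterization of metric regularity of subdifferentials. Journal of Convex Analysis **15**, 365–380 (2008)

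[14] Chieu, N.H., Hien, L.V., Nghia, T.T.A., Tuan, H.A.: Quadratic growth and strong metric subregularity of the subdifferential via subgradient graphical derivative. SIAM Journal on Optimization **31**, 545–568 (2021)

[15] Drusvyatskiy, D., Ioffe, A.D.: Quadratic growth and critical point stability of semi-algebraic functions. Mathematical Programming **153**, 635–653 (2015). Result numbers refer to arXiv:1309.1446

[16] Pham, T.-S.: Local minimizers of semi-algebraic functions from the viewpoint of tangencies. SIAM Journal on Optimization **30**, 1777–1794 (2020)

[17] Josz, C., Ouyang, W.: Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553 (2026)

[18] Gebken, B.: Analyzing the speed of convergence in nonsmooth optimization via the Goldstein subdifferential with application to descent methods. arXiv:2410.01382 (2024)

[19] Kuo, T.-C.: On $C^0$-sufficiency of jets of potential functions. Topology **8**, 167–171 (1969)

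[20] Qi, L., Wei, Z.: On the constant positive linear dependence condition and its application to SQP methods. SIAM Journal on Optimization **10**, 963–981 (2000)

[21] Scholtes, S., Stöhr, M.: How stringent is the linear independence assumption for mathematical programs with complementarity constraints? Mathematics of Operations Research **26**, 851–863 (2001)

[22] Ralph, D., Dempe, S.: Directional derivatives of the solution of a parametric nonlinear program. Mathematical Programming **70**, 159–172 (1995)

[23] Scholtes, S.: Introduction to Piecewise Differentiable Equations. Springer, New York (2012)

[24] Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)

[25] van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Mathematical Journal **84**, 497–540 (1996)

[26] Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

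[27] Penot, J.-P.: Second-order conditions for optimization problems with constraints. SIAM Journal on Control and Optimization **37**, 303–318 (1998)

[28] Hoffman, A.J.: On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards **49**, 263–265 (1952)

[29] Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)

[30] Poliquin, R.A., Rockafellar, R.T.: Tilt stability of a local minimum. SIAM Journal on Optimization **8**, 287–299 (1998)
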